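\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newcommand{\e}{{\rm e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\title{Monte Carlo Detection of Markov Chain Instability:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mandjes, Patch and Walton proposed two simulated annealing algorithms, a global and a local search, for deciding whether a family of irreducible Markov chains has unstable members. Stability and instability are uniform drift conditions on a Lyapunov function $f$ with bounded increments. Their main result concerns the ratio $f(Y_k)/T_k$ of the value reached after $k$ steps to the simulation time spent: almost surely, it tends to zero for a stable parameter set and has a positive lower limit for an unstable one.

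From two elementary lemmas we prove the stable half for both algorithms, with the sharper bound $f(Y_k)=O(\log k)$, and the unstable half for the local search, under the original assumption of finitely many parameters, each stable or unstable. For the global search the unstable half is false as stated: the lower limit is zero whenever the parameter set also has a stable subset of positive measure. The same lemmas give a corrected statement. The upper limit is positive, and the ratio is eventually at least a positive multiple of $1/\log k$, an order that cannot be improved in general.
\end{abstract}

\section{Introduction}

Whether a Markov chain is stable can be hard to read off from its transition rules. Queueing networks are the standard illustration: Rybko and Stolyar \cite{RS} and Bramson \cite{Br} constructed networks whose populations diverge although every station has load below one. Lyapunov functions and the fluid models of Dai \cite{Dai} settle many cases, but each new model needs its own analysis.

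This has led several authors to examine stability by simulation. Wieland, Pasupathy and Schmeiser \cite{WPS} do so for a given network, and Leahu, Mandjes and Oprescu \cite{LMO} approximate stability regions under monotonicity conditions. Mandjes, Patch and Walton \cite{MPW} need no structure on the stability region. Using a variant of simulated annealing \cite{KGV}, they reduce a question about a whole family $(X^{(\lambda)}:\lambda\in\cL)$ of chains to the behavior of one sample path. The purpose of the present paper is to simplify the proof of that reduction. In one case it also has to be corrected.

Informally, their procedure is as follows. A function $f$ measures the size of a state. From the current state $Y_k$, a randomly proposed chain is simulated for a time roughly proportional to $f(Y_k)$, and a Metropolis rule favoring large values of $f$ decides whether to move to the endpoint. The \emph{global search} draws its proposals from all of $\cL$, and the \emph{local search} from a neighborhood of the current parameter. The set $\cL$ is called stable if $f$ has uniformly negative drift on it, and unstable if $f$ has uniformly positive drift on a subset of positive measure. With $T_k$ the simulation time used in the first $k$ steps, Theorems 3.4 and 3.5 of \cite{MPW} assert for both algorithms that, almost surely,
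\begin{align}
\lim_{k\to\infty} f(Y_k)/T_k&=0 \qquad\text{if $\cL$ is stable,}\label{claimS}\\
\liminf_{k\to\infty} f(Y_k)/T_k&>0 \qquad\text{if $\cL$ is unstable.}\label{claimU}
\end{align}
For the local search they take $\cL$ to be finite, with every parameter stable or unstable.

We prove \eqref{claimS} for both algorithms, and \eqref{claimU} for the local search, under the hypotheses of \cite{MPW}. \emph{We do not prove \eqref{claimU} for the global search in the stated generality, because it is false.} If stable parameters are proposed with positive probability, then they are proposed in arbitrarily long streaks. During such a streak $T_k$ increases and $f(Y_k)$ does not, which forces the lower limit to be zero. This already happens for the single server queue that illustrates the theorem in \cite{MPW}. What we prove for the global search, for every unstable $\cL$, is that almost surely
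\[
\limsup_{k\to\infty}\frac{f(Y_k)}{T_k}>0
\qquad\text{and}\qquad
\liminf_{k\to\infty}\,(\log k)\,\frac{f(Y_k)}{T_k}>0 .
\]
The factor $\log k$ is of the right order when $\cL$ has a stable subset of positive measure, and it can be dropped when the subset with positive drift has full measure.

In \cite{MPW}, the proof of \eqref{claimS} combines an excursion decomposition, a dominating Markov chain, monotonicity and moment estimates for that chain, a coupling, and a martingale strong law. Two further arguments address \eqref{claimU}, one for each algorithm. We know of no other proof, and of no earlier correction. Our argument has two ingredients. The first says that a simulation started at level $v$ changes $f$ by a fixed factor in the direction of the drift, except with probability exponentially small in $v$. Given this, \eqref{claimS} is one application of the Borel--Cantelli lemma. The second says that in the unstable case there are only finitely many exceptions, and it serves for both algorithms. What remains is to sum a geometric series and, for the global search, to count streaks of coin tosses.

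The techniques are classical. The first lemma is an exponential drift bound in the manner of Hajek \cite{Ha}, and is close in content to \cite[Lemma 4.6]{MPW}; drift over a state-dependent time is studied in general by Meyn and Tweedie \cite{MT}. The second uses the supermartingale criterion for transience, for which see Foster \cite{Fo} and Mertens, Samuel-Cahn and Zamir \cite{MSZ}. The logarithmic length of streaks is well known, see Erd\H{o}s and R\'enyi \cite{ER}. We also keep two ideas from \cite[Lemmas 4.4 and 4.7]{MPW}: the Metropolis rule limits the losses of the global search, and the local search locks on to unstable parameters and then grows geometrically. Everything we need from these sources is proved below.

Section~\ref{sec:frame} fixes the setting, and Section~\ref{sec:main} states the algorithms and theorems. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:ex} gives two counterexamples, the first of which refutes \eqref{claimU} for the global search independently of our theorems. Section~\ref{sec:end} concludes.

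\section{Framework}\label{sec:frame}

For each $\lambda\in\cL$ let $X^{(\lambda)}$ be an irreducible Markov chain on $\cX=\mathbb Z_+^J$, with transition probabilities measurable in $\lambda$. The parameter set $\cL\subset\mathbb R^I$ has measure $0<|\cL|<\infty$, where $|\cdot|$ is Lebesgue measure, or counting measure when $\cL$ is finite. For the local search, each $\lambda$ has a neighborhood $\cB_\lambda\subset\cL$ containing $\lambda$, and any parameter can be reached from any other by finitely many moves to a neighbor.

The function $f:\cX\to[0,\infty)$ tends to infinity as $|x|\to\infty$, so its sublevel sets are finite. It has bounded increments: for some constant $\phi$ and all $\lambda$ and $t$,
\begin{equation}\label{bounded}
\big|f(X^{(\lambda)}_{t+1})-f(X^{(\lambda)}_t)\big|\le\phi .
\end{equation}

\begin{definition}\label{def}
A set $A\subset\cL$ has \emph{negative drift} if there are $\delta>0$, $K\ge0$ and an integer $\sigma\ge1$ such that
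\[
\E\big[f(X^{(\lambda)}_\sigma)-f(x)\,\big|\,X^{(\lambda)}_0=x\big]\le-\delta\sigma
\qquad\text{whenever $\lambda\in A$ and $f(x)>K$.}
\]
It has \emph{positive drift} if the same holds with ``$\ge\delta\sigma$'' in place of ``$\le-\delta\sigma$''. We call $\cL$ \emph{stable} if it has negative drift, and \emph{unstable} if it has a subset of positive measure with positive drift.
\end{definition}

Definition 2.1 of \cite{MPW} imposes these inequalities for all $|x|\ge\kappa$, and at all times from $\sigma$ onward. That implies our conditions: round $\sigma$ up, decrease $\delta$ accordingly, and take $K=\max_{|x|<\kappa}f(x)$. The introduction of \cite{MPW} also uses ``stable'' informally to mean ``not unstable''. We follow the formal definition, as the proofs there do; Section~\ref{sec:neither} shows that \eqref{claimS} fails under the informal reading.

\section{Implementation and main results}\label{sec:main}

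We first recall the two algorithms of \cite{MPW}, and then state our results about them.

\subsection{Algorithms}

Fix $c,d,\eta>0$. Let $\tau(x)$ be $c\,f(x)+d$, rounded up to an integer. A \emph{run of $\lambda$ from $x$} is a fresh copy of $X^{(\lambda)}$ started at $x$ and stopped at time $\tau(x)$. Both algorithms start from an arbitrary pair $(Y_0,\Lambda_0)\in\cX\times\cL$, and in both
\[
T_k=\sum_{j=0}^{k-1}\tau(Y_j).
\]
The Metropolis rule accepts a change $z$ in the value of $f$ with probability $\min\{1,\e^{\eta z}\}$. We realize it in the usual way, by accepting at step $k$ when $z\ge-\xi_k$. Here $\xi_0,\xi_1,\dots$ are independent exponential variables of rate $\eta$, drawn independently of the randomness in the proposals and runs.

\begin{algorithm}[Global search]
At step $k=0,1,\dots$:
\begin{enumerate}[(i)]
\item Draw $\gamma_k$ uniformly from $\cL$.
\item Let $y$ be the endpoint of a run of $\gamma_k$ from $Y_k$.
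\item Set $(Y_{k+1},\Lambda_{k+1})$ to $(y,\gamma_k)$ if $f(y)\ge f(Y_k)-\xi_k$, and to $(Y_k,\Lambda_k)$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Local search]
At step $k=0,1,\dots$:
\begin{enumerate}[(i)]
\item Draw $\gamma_k$ uniformly from $\cB_{\Lambda_k}$.
\item Let $x'$ and $y$ be the endpoints of runs from $Y_k$ of $\Lambda_k$ and $\gamma_k$, respectively.
\item Set $(Y_{k+1},\Lambda_{k+1})$ to $(y,\gamma_k)$ if $f(y)\ge f(x')-\xi_k$, and to $(x',\Lambda_k)$ otherwise.
\end{enumerate}
\end{algorithm}

For the local search on an unstable set we use part of \cite[Assumption 3.3]{MPW}. Its other requirement, a state with positive holding probability, is not needed.

\begin{assumption}\label{ass}
The set $\cL$ is finite, and each singleton $\{\lambda\}\subset\cL$ has either negative or positive drift.
\end{assumption}

\subsection{Main results}

The first theorem strengthens \eqref{claimS}.

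\begin{theorem}\label{thm:stable}
Let $\cL$ be stable. For either algorithm, almost surely $f(Y_k)=O(\log k)$, and hence $f(Y_k)/T_k\to0$.
\end{theorem}

The second replaces \eqref{claimU} for the global search.

\begin{theorem}\label{thm:global}
Let $\cL$ be unstable, and let $\cL_+\subset\cL$ have positive measure and positive drift. For the global search the following hold almost surely.
\begin{enumerate}[(i)]
\item We have $\liminf_k k^{-1}\log f(Y_k)>0$, and
\[
\limsup_{k\to\infty}\frac{f(Y_k)}{T_k}>0,\qquad
\liminf_{k\to\infty}\,(\log k)\,\frac{f(Y_k)}{T_k}>0 .
\]
\item If $|\cL_+|=|\cL|$, then $\liminf_k f(Y_k)/T_k>0$.
\item If some $\cL_-\subset\cL$ has positive measure and negative drift, then
\[
\liminf_{k\to\infty}\,(\log k)\,\frac{f(Y_k)}{T_k}<\infty,
\qquad\text{and in particular}\qquad
\liminf_{k\to\infty}\frac{f(Y_k)}{T_k}=0 .
\]
\end{enumerate}
\end{theorem}

The third shows that \eqref{claimU} holds as stated for the local search.

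\begin{theorem}\label{thm:local}
Let $\cL$ be unstable and satisfy Assumption~\ref{ass}. For the local search, almost surely $\liminf_k k^{-1}\log f(Y_k)>0$ and
\[
\liminf_{k\to\infty}\frac{f(Y_k)}{T_k}>0 .
\]
\end{theorem}

Thus the dichotomy of \cite{MPW} is valid for both algorithms once the lower limit in \eqref{claimU} is replaced by an upper limit.

\section{Proofs}\label{sec:proofs}

We begin with an estimate for one run, which gives Theorem~\ref{thm:stable} in Section~\ref{sec:stable}. Section~\ref{sec:escape} contains the second lemma, and Sections~\ref{sec:global} and~\ref{sec:local} apply it to the two algorithms.

Write $V_k=f(Y_k)$, and let $\cF_k$ be the history before step $k$. The letter $C$ denotes finite deterministic constants that may change from line to line. Constants implied by $O(\cdot)$ may be random. Note that
\begin{equation}\label{tau}
\max\{1,\,cf(x)\}\le\tau(x)\le C\,(1+f(x)).
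\end{equation}

\begin{lemma}\label{lem:run}
Let $A$ have negative or positive drift. There are $a\in(0,1)$, $b>0$ and $C$ such that, for all $\lambda\in A$ and $x\in\cX$, the endpoint $y$ of a run of $\lambda$ from $x$ satisfies
\begin{align}
\P\big(f(y)>(1-a)f(x)\big)&\le C\e^{-bf(x)}&&\text{if the drift is negative,}\label{down}\\
\P\big(f(y)<(1+a)f(x)\big)&\le C\e^{-bf(x)}&&\text{if the drift is positive.}\label{up}
\end{align}
\end{lemma}

\begin{proof}
Put $v=f(x)$, $U_j=f(X^{(\lambda)}_{j\sigma})$ and $n=\lfloor\tau(x)/\sigma\rfloor\ge cv/\sigma-1$. By \eqref{bounded}, both $|U_{j+1}-U_j|$ and $|f(y)-U_n|$ are at most $\sigma\phi$. Choose $s>0$ so small that $s\sigma\phi\le1$ and $\rho:=1-s\delta\sigma+(s\sigma\phi)^2\in(0,1)$. Since $\e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E\big[\e^{\pm s(U_{j+1}-U_j)}\,\big|\,X^{(\lambda)}_{j\sigma}\big]\le\rho\qquad\text{on }\{U_j>K\},
\]
with the plus sign for negative drift and the minus sign for positive drift. Choose $a\in(0,1)$ with $\rho^{c/\sigma}\e^{sa}<1$, so that $\rho^n\e^{sav}$ decays exponentially in $v$.

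For negative drift, $\E\,\e^{sU_{j+1}}\le\rho\,\E\,\e^{sU_j}+\e^{s(K+\sigma\phi)}$. Iterating gives $\E\,\e^{sf(y)}\le C(\rho^n\e^{sv}+1)$. By Markov's inequality the probability in \eqref{down} is at most $C(\rho^n\e^{sav}+\e^{-s(1-a)v})$.

For positive drift, let $N$ be the first $j$ with $U_j\le K$. Then $Z_j=\rho^{-(j\wedge N)}\e^{-sU_{j\wedge N}}$ is a supermartingale, so $\E Z_n\le\e^{-sv}$. If $N\le n$, then $Z_n\ge\e^{-sK}$. If $N>n$ and $f(y)<(1+a)v$, then $Z_n\ge\rho^{-n}\e^{-s(1+a)v-s\sigma\phi}$. By Markov's inequality, applied to each case, the probability in \eqref{up} is at most $C(\e^{-sv}+\rho^n\e^{sav})$.
\end{proof}

We now fix two sets $\cL_-$ and $\cL_+$. For Theorem~\ref{thm:stable} they are $\cL$ and $\emptyset$. For Theorem~\ref{thm:global} they are as in the statement, with $\cL_-=\emptyset$ except in part (iii). For Theorem~\ref{thm:local} they are the unions of the singletons with negative and with positive drift. Lemma~\ref{lem:run} survives decreasing $a$ and $b$ and increasing $C$, so one choice of constants gives \eqref{down} on $\cL_-$ and \eqref{up} on $\cL_+$. In particular the two sets are disjoint.

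Call step $k$ \emph{good} if each of its runs with parameter in $\cL_-$ ends with $f\le(1-a)V_k$, each of its runs with parameter in $\cL_+$ ends with $f\ge(1+a)V_k$, and $\xi_k<2aV_k$. Otherwise call it \emph{bad}. A step has at most two runs, so after decreasing $b$ to at most $2a\eta$ we have
\begin{equation}\label{bad}
\P(\text{step $k$ is bad}\mid\cF_k)\le C\e^{-bV_k}.
\end{equation}

\subsection{Stable parameter set}\label{sec:stable}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
On a good step $V_{k+1}\le V_k$, because $Y_{k+1}$ is either $Y_k$ or the endpoint of a run. By \eqref{bad}, the probability that step $k$ is bad and $V_k>(2/b)\log k$ is at most $Ck^{-2}$. By the Borel--Cantelli lemma there is almost surely a $k_0\ge2$ such that, for each $k\ge k_0$, either $V_{k+1}\le V_k$ or $V_k\le(2/b)\log k$. In the latter case $V_{k+1}\le V_k+\phi\,\tau(Y_k)\le C\log k$. By induction $V_k\le\max\{V_{k_0},C\log k\}$ for all $k\ge k_0$. Finally, $T_k\ge k$.
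\end{proof}

\subsection{Unstable parameter set}\label{sec:escape}

Assume the hypotheses of Theorem~\ref{thm:global} or Theorem~\ref{thm:local}. Let $S_k=Y_k$ for the global search and $S_k=(Y_k,\Lambda_k)$ for the local search. In both cases $S$ is a Markov chain on a countable set. For $\theta\in(0,b)$ define a function $h$ of its state, with values in $[0,2]$, by
\[
h(S_k)=\begin{cases}
2-\e^{-\theta V_k}&\text{for the local search when }\Lambda_k\in\cL_-,\\
\e^{-\theta V_k}&\text{otherwise.}
\end{cases}
\]
The first line makes $h$ decrease while the local search descends under stable parameters, and again when it switches to an unstable one.

\begin{lemma}\label{lem:escape}
Suppose there are $\theta\in(0,b)$, $\varepsilon\in(0,1)$ and $M\ge0$ such that, from every initial state,
\begin{equation}\label{drift}
\E\big[h(S_k)-h(S_{k+1})\,\big|\,\cF_k\big]\ge\varepsilon\,\e^{-\theta V_k}\qquad\text{on }\{V_k>M\}.
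\end{equation}
Then almost surely $V_k\to\infty$ and only finitely many steps are bad.
\end{lemma}

\begin{proof}
We first show that, from any state, $S$ can reach states where $h$ is arbitrarily small. Every proposed move has a positive chance of being accepted. For the global search, let $R\subset\cX$ be the set of accessible states. If $x\in R$ and $y\notin R$, then for almost every $\mu$ a run of $\mu$ from $x$ has probability zero of ending at $y$. There are countably many such pairs, so for some $\mu$ every run of $\mu$ from $R$ almost surely ends in $R$. For the local search, moving through neighborhoods leads to some $\mu\in\cL_+$. Let $R$ be the nonempty set of $x$ for which $(x,\mu)$ is accessible. Since $\mu\in\cB_\mu$, runs of $\mu$ from $R$ again end in $R$.

If $R$ were finite, $X^{(\mu)}$ started in $R$ would return to $R$ at bounded intervals. By \eqref{bounded}, $f(X^{(\mu)})$ would then stay below a constant, contradicting irreducibility. So $f$ is unbounded on $R$, which proves the claim.

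Let $F$ be the finite set of states of $S$ with $f\le M$. On $F$ we have $h\ge\e^{-\theta M}$, and by \eqref{drift} the process $h(S_k)$ stopped on hitting $F$ is a supermartingale. Hence, from a state with $h<\e^{-\theta M}$, the chain hits $F$ with probability less than one. Such a state is accessible from each state of $F$, so all states of $F$ are transient and $\sum_k\P(S_k\in F)<\infty$.

Since $0\le h\le2$, inequality \eqref{drift} also holds on $\{S_k\in F\}$ if we add $3$ to its left side. Taking expectations and telescoping,
\[
\varepsilon\sum_k\E\,\e^{-\theta V_k}\le2+3\sum_k\P(S_k\in F)<\infty .
\]
Thus $V_k\to\infty$ almost surely. Since $\theta<b$, \eqref{bad} shows that the expected number of bad steps is finite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global} for the global search algorithm}\label{sec:global}

Let $p=|\cL_+|/|\cL|$, and let $I_k$ be the indicator of $\{\gamma_k\in\cL_+\}$. The $I_k$ are independent with mean $p$.

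We first check \eqref{drift}. The acceptance rule always gives $V_{k+1}\ge V_k-\xi_k$. Given $\cF_k$, the event that $I_k=1$ and $f(y)\ge(1+a)V_k$ is independent of $\xi_k$, and by \eqref{up} it has probability at least $p-C\e^{-bV_k}$. On this event $y$ is accepted. So for $0<\theta<\min\{b,p\eta\}$,
\[
\E\big[\e^{-\theta(V_{k+1}-V_k)}\,\big|\,\cF_k\big]
\le\e^{-\theta aV_k}+\big(1-p+C\e^{-bV_k}\big)\frac{\eta}{\eta-\theta}.
\]
As $V_k\to\infty$ the right side tends to $(1-p)\eta/(\eta-\theta)<1$. This gives \eqref{drift}, and Lemma~\ref{lem:escape} applies.

Now add the possible losses back by setting $G_k=1+V_k+\xi_0+\dots+\xi_{k-1}$. This sequence is nondecreasing, and $G_{k+1}-G_k\ge aI_kV_k$ on good steps, hence for all large $k$. Since $V_k\to\infty$, the strong law of large numbers gives $G_k/k\to\infty$, while $G_k-V_k=O(k)$. Therefore $V_k/G_k\to1$. With $r=1+a/2$, there is thus almost surely a $k_0$ such that $G_{k+1}\ge r^{I_k}G_k$ for $k\ge k_0$, and so
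\[
G_k\ge r^{I_j+\dots+I_{k-1}-k_0}\,G_j\qquad(0\le j<k).
\]
Taking $j=0$ shows that $\liminf_k k^{-1}\log V_k\ge p\log r>0$. Since $\tau(Y_j)\le CG_j$ by \eqref{tau}, summing over $j$ shows that
\begin{equation}\label{Q}
\frac{T_k}{V_k}=O(Q_k),\qquad\text{where}\quad Q_k=\sum_{j=0}^{k-1}r^{-(I_j+\dots+I_{k-1})}.
\end{equation}

\emph{Part (i).} We have $\E Q_k\le\sum_{m\ge1}(1-p+p/r)^m<\infty$. By Fatou's lemma $\liminf_kQ_k<\infty$ almost surely, and \eqref{Q} gives $\limsup_kV_k/T_k>0$.

Next, let $L_k$ be the length of the longest streak of zeros in $I_0,\dots,I_{k-1}$. Each value of the exponent in $Q_k$ occurs at most $L_k+1$ times, so $Q_k\le C(L_k+1)$. Since $\P(L_k\ge m)\le k(1-p)^m$, the Borel--Cantelli lemma gives $L_k=O(\log k)$. Hence $T_k/V_k=O(\log k)$.

\emph{Part (ii).} If $p=1$, then $Q_k\le1/(r-1)$ almost surely, and \eqref{Q} gives $T_k/V_k=O(1)$.

\emph{Part (iii).} Put $q=|\cL_-|/|\cL|\in(0,1)$ and $\ell_m=\lfloor\log m/\log(1/q)\rfloor$. For large $m$ the blocks of steps $m^2\le j<m^2+\ell_m$ are disjoint. All proposals in the $m$th block lie in $\cL_-$ with probability $q^{\ell_m}\ge1/m$, so by the second Borel--Cantelli lemma this happens for infinitely many $m$. Once all steps are good, $V$ does not increase during such a block. At its end $k=m^2+\ell_m$ we therefore have $T_k\ge c\,\ell_mV_k$, by \eqref{tau}. Since $\log k\sim2\ell_m\log(1/q)$, it follows that $\liminf_k(\log k)V_k/T_k\le(2/c)\log(1/q)$. \qed

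\subsection{Proof of Theorem~\ref{thm:local} for the local search algorithm}\label{sec:local}

Here $Y_{k+1}$ is always the endpoint of a run of $\Lambda_{k+1}$. A good step therefore has two properties.
\begin{enumerate}[(a)]
\item If $\Lambda_{k+1}\in\cL_+$, then $V_{k+1}\ge(1+a)V_k$. If $\Lambda_{k+1}\in\cL_-$, then $V_{k+1}\le(1-a)V_k$.
\item The parameter does not move from $\cL_+$ to $\cL_-$, since that would require $\xi_k\ge f(x')-f(y)\ge2aV_k$.
\end{enumerate}
Fix $\theta\in(0,b)$ and write $w=\e^{-\theta V_k}$. On a good step the parameter stays in $\cL_+$, stays in $\cL_-$, or moves from $\cL_-$ to $\cL_+$. By (a), $h$ then decreases by at least
\[
w\,(1-\e^{-\theta aV_k}),\qquad w\,(\e^{\theta aV_k}-1),\qquad\text{or}\qquad 2-2w,
\]
respectively. For large $V_k$ each of these is at least $w/2$. On a bad step $h$ increases by at most $2$. By \eqref{bad}, the expected decrease of $h$ is at least $w/2-C\e^{-bV_k}\ge w/4$ for large $V_k$, which is \eqref{drift}.

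By Lemma~\ref{lem:escape}, almost surely $V_k\to\infty$ and all steps are good from some time on. After that time the parameter must visit $\cL_+$, since otherwise $V_k\to0$ by (a). By (b) it then stays there. Hence there is a $k_0$ such that $V_k\ge1$ and $V_{k+1}\ge(1+a)V_k$ for all $k\ge k_0$. This gives exponential growth, and by \eqref{tau}
\[
T_k\le T_{k_0}+C\sum_{j=k_0}^{k-1}V_j\le T_{k_0}+\frac{C}{a}\,V_k .
\]
Therefore $\liminf_kV_k/T_k\ge a/C>0$. \qed

\section{Examples}\label{sec:ex}

The following examples mark the limits of \eqref{claimU} and \eqref{claimS}. Both use the global search with $\cX=\mathbb Z_+$, $f(x)=x$ and arbitrary $c,d,\eta>0$.

\subsection{A single server queue}

Let $X^{(\lambda)}_{t+1}=\max\{X^{(\lambda)}_t+A_t-D_t,\,0\}$, where the $A_t$ and $D_t$ are independent Bernoulli variables with means $\lambda$ and $1/2$. Take $\cL=[\ell,0.6]$ with $0\le\ell\le0.2$. The case $\ell=0$ is the example of \cite[Section 3.2]{MPW}; we allow $\ell>0$ so that every chain in the family can be irreducible. For $\lambda\ge0.55$ the expected gain in $t$ steps is at least $0.05\,t$ from every state. So $\cL$ is unstable, both in our sense and in that of \cite{MPW}.

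Now let $\lambda\le0.4$. Unrolling the recursion from $X^{(\lambda)}_0=x$ gives
\[
X^{(\lambda)}_t\le x+\max_{0\le j\le t}\ \sum_{i=j}^{t-1}(A_i-D_i).
\]
Read backward in time, these sums form a random walk that steps up with probability $\lambda/2$ and down with probability $(1-\lambda)/2$. Such a walk ever reaches $1$ with probability $\lambda/(1-\lambda)\le2/3$. Hence $\P(X^{(\lambda)}_t\le x)\ge1/3$ for all $x$ and $t$. Since $\P(\gamma_k\le0.4)\ge1/2$,
\begin{equation}\label{stall}
\P(Y_{k+1}\le Y_k\mid\cF_k)\ge1/6 .
\end{equation}
Fix $m$ and divide the steps into blocks of length $m$. Whatever the past, $Y$ is nonincreasing throughout the next block with probability at least $6^{-m}$. Almost surely this happens infinitely often, and at the end $k$ of each such block $T_k\ge c\,m\,Y_k$. As $m$ is arbitrary,
\[
\liminf_{k\to\infty}Y_k/T_k=0\qquad\text{almost surely,}
\]
contrary to \cite[Theorem 3.5]{MPW}.

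The step that fails in \cite{MPW} is Lemma 4.5. It asserts that, for some constants $\alpha,\beta>0$ and all large $Y_k$,
\[
\E\Big[\exp\Big(-\beta\,\big(f(Y_{k+1})-f(Y_k)-\alpha\,\tau(Y_k)\big)\Big)\,\Big|\,\cF_k\Big]<1 .
\]
By \eqref{stall}, the left side is here at least $\e^{\alpha\beta\tau(Y_k)}/6$, which is unbounded. The proof of that lemma uses the Azuma--Hoeffding inequality to concentrate the increment on the scale $\sqrt{\tau}$ about a mean that has been averaged over the proposal. However, the draw of the proposal alone moves the increment by an amount of order $\tau$.

\subsection{A parameter set that is neither stable nor unstable}\label{sec:neither}

Let all parameters give the following irreducible chain $X$. At $x=2^n$, $n\ge1$, it stays put with probability $1-1/n$, and elsewhere it always moves. A move from $x\ge1$ goes to $x-1$ with probability $2^{-x}$ and to $x+1$ otherwise; a move from $0$ goes to $1$. From $2^n$ the expected gain in $\sigma$ steps is at most $\sigma^2/n$, so $\cL$ is not unstable.

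With probability at least $\prod_{x\ge1}(1-2^{-x})>0$ the chain never moves down. On that event every proposal is accepted, so we may take $Y_k=X_{T_k}$. The holding time at $2^n$ has mean $n$, and so exceeds $n^3$ only finitely often. The time to reach $x$ is then $x+O(\log^4x)$, and $Y_k/T_k\to1$ with positive probability. Thus ``stable'' cannot be weakened to ``not unstable'' in \eqref{claimS}.

\section{Concluding remarks}\label{sec:end}

The correction leaves intact the central point of \cite{MPW}, that one sample path separates stable from unstable parameter sets. The separation is clearest when measured against the number of steps. Under the hypotheses of our theorems, $f(Y_k)$ is at most logarithmic in $k$ in the stable case and grows exponentially in the unstable case. The rule that declares instability when $f(Y_k)>k$ is therefore almost surely correct for all large $k$, and it needs no knowledge of the drift constants. This is an asymptotic statement. The test of \cite[Section 3.3]{MPW} at a finite horizon rests on their dominating chain, which we have neither used nor examined.

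For the global search, parts (ii) and (iii) of Theorem~\ref{thm:global} do not exhaust all cases. We have not determined when \eqref{claimU} holds if no set with positive drift has full measure and no set with negative drift has positive measure.

\end{document}
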